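\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Efficient Dimension Reduction\\for Distributionally Robust Subspace Approximation}
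\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace approximation fits a $k$-dimensional subspace to data, and its $\ell_p$ ($p>2$), worst-point, and worst-group versions are NP-hard.
Hence, a standard first step is to compute a small space that still contains a nearly optimal solution.
However, the known polynomial-time methods need dimension $k^{\Omega(p)}$, and it has been open whether the dimension must grow with $p$ and what can be achieved at $p=\infty$.
This paper answers both questions, assuming $\mathrm{NP}\neq\mathrm{RP}$.
For $p=\infty$ and for the worst-group error, the threshold for the ratio of squared errors is exactly $2$: ratio $2+\eps$ is attained by $\cO(k\eps^{-1}\log(2/\eps))$ data points, whereas ratio $2-\eps$ is not attainable in any dimension polynomial in $k$.
For finite $p\ge2$, ratio $1+\eps$ is attained by $\cO_p(k\eps^{-p/2}\log(2/\eps))$ data points, which is linear in $k$, and for $p\geq4$ dimension $\Omega_p(k\eps^{1-p/2})$ is necessary.
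Both upper bounds come from one algorithm, which repeatedly samples from the worst-case distribution for the current residuals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Subspace approximation (SA) is the problem of finding a $k$-dimensional subspace that is close to given data points.
When the distances are aggregated by the $\ell_2$ norm, SA is principal component analysis (PCA).
To protect poorly represented points, one instead uses the $\ell_p$ norm with $p>2$, the largest distance, or the error of the worst group, as in socially fair low-rank approximation \citep{song2024}.
All of these versions are NP-hard \citep{brieden2002,guruswami2016,song2024}.

Dimension reduction is a standard response to this difficulty.
Its goal is to compute a small space that contains a $(1+\eps)$-optimal $k$-dimensional subspace, so that an expensive search can be confined to it.
A set of data points that spans such a space is called a \emph{spanning coreset}.
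\citet{sv2012} showed that spanning coresets of size $\tilde\cO(k^2/\eps)$ exist for every $p$.
\citet[Question~1.11]{wy2024} asked for the optimal size and conjectured $\Theta(k/\eps)$.

However, polynomial-time constructions are much larger when $p$ is large.
The method of \citet{dv2007} selects $(k/\eps)^{\cO(p)}$ points, and the recent strong coresets of \citet{lin2026} have $\tilde\cO_p(k^{p/2}\eps^{-2})$ points.
Both bounds are vacuous for $p=\infty$.
To our knowledge, it has been unknown whether this deterioration is inherent in efficient computation.

This paper approaches the question through distributionally robust active learning.
For Gaussian process (GP) regression, \citet{takeno2025} draw each input from the distribution under which the current posterior variance is largest, and control the outcome by a log-determinant.
Each of the above SA objectives is a worst-case weighted squared error, and a squared distance to a span is a posterior variance.
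Therefore, their scheme can be carried over to SA once a suitable determinant is found.
We then prove that no efficient method can do much better.

The results, in which all ratios refer to squared errors, are the following:
\begin{enumerate}
\item We determine the exact threshold for the worst-point and worst-group errors. For a general ambiguity set, $\cO(k\eps^{-1}\log(2/\eps))$ efficiently selected points give ratio $2+\eps$ (Theorem~\ref{thm:general}). Unless $\mathrm{NP}=\mathrm{RP}$, no efficient method attains ratio $2-\eps$ for $p=\infty$ in dimension polynomial in $k$, even if it may output an arbitrary subspace (Theorem~\ref{thm:hard_inf}).
\item For each finite $p\ge2$, the same algorithm attains ratio $1+\eps$ with $\cO_p(k\eps^{-p/2}\log(2/\eps))$ points (Theorem~\ref{thm:lp}). This reduces the dependence on $k$ from $k^{p/2}$ to $k$.
\item For each finite $p\geq4$, efficient methods need dimension $\Omega_p(k\eps^{1-p/2})$ unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard_p}). Thus, the previous bound is optimal up to a factor $\cO_p(\eps^{-1}\log(2/\eps))$, and spanning coresets of the conjectured size cannot be found efficiently for any $p>4$.
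\end{enumerate}

\section{Background}
\label{sec:background}

Here we fix the notation and collect the published results that we use.

\subsection{Posterior Variance and Worst-Case Sampling}

Let $a_1,\dots,a_n\in\RR^d$ be the data points, and let $\|\cdot\|$ be the Euclidean norm.
For a linear subspace $W$, we write $P_W$ for its orthogonal projector, $Q_W=I-P_W$, and
\begin{align*}
\sigma_i^2(W)\coloneqq\|Q_Wa_i\|^2=\dist^2(a_i,W).
\end{align*}
If $W$ is spanned by data points, $\sigma_i^2(W)$ is the posterior variance at $a_i$ of a GP with the linear kernel that has been observed without noise at those points.

The analysis of the randomized method of \citet[Theorem~4.1]{takeno2025} has three steps.
First, sampling from the worst-case distribution turns the worst-case error into the expected progress of one draw.
Second, a log-determinant bounds the total progress.
Third, monotonicity transfers the bound to the last iterate.
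Their theorem concerns noisy observations and involves no rank-$k$ benchmark, so we use these steps and not the theorem itself.

\subsection{Tools for Lower Bounds}

\begin{lemma}[\citealp{vv1986}]
\label{lem:vv}
Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of any Boolean formula that has exactly one. Then, $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}

\begin{lemma}[Label cover; \citealp{almss1998,raz1998}]
\label{lem:labelcover}
For every $\gamma>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from Boolean circuits to biregular bipartite graphs on $V_1\cup V_2$, with a map $\pi_e:\Sigma\to\Sigma$ on each edge, such that the following holds.
Say that a labeling $\lambda$ satisfies $e=(u,w)\in V_1\times V_2$ if $\pi_e(\lambda(u))=\lambda(w)$.
If the circuit is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\gamma$ fraction of them.
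\end{lemma}

\begin{lemma}[PCP of proximity; \citealp{bghsv2006,dr2006,dinur2007}]
\label{lem:pcpp}
There are a constant $\gamma_0>0$ and a polynomial-time map from Boolean circuits to 3-CNF formulas over the circuit's inputs and auxiliary variables with two properties.
Every accepted input extends to a satisfying assignment.
If an assignment violates less than a $\gamma_0$ fraction of the clauses, its input part is within relative Hamming distance $1/20$ of an accepted input.
\end{lemma}

\begin{lemma}[\citealp{achlioptas2003}]
\label{lem:jl}
Let $G\in\RR^{s\times D}$ have independent uniform entries in $\{\pm s^{-1/2}\}$.
Then, $\Pr\left(\|Gv\|^2>(1+\delta)\|v\|^2\right)\le e^{-s\delta^2/12}$ for all $v\in\RR^D$ and $\delta\in(0,1)$.
\end{lemma}

\section{Problem Statement and Its Property}
\label{sec:problem}

We define efficient dimension reduction and then relate its error to a determinant.

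\subsection{Problem Statement}

For an ambiguity set $\cP$ of weight vectors and $1\le k\le d$, define
\begin{align*}
E(F)\coloneqq\max_{\omega\in\cP}\sum_{i=1}^n\omega_i\dist^2(a_i,F),
\qquad
E_k(W)\coloneqq\min_{F\subset W,\ \dim F\le k}E(F),
\qquad
E^*\coloneqq E_k(\RR^d).
\end{align*}

\begin{assumption}
\label{assump:P}
The data are rational. The set $\cP\subset[0,1]^n$ is compact and convex, and it contains a vector whose entries are all at least $1/n$. Linear functions can be maximized over $\cP$ in polynomial time.
\end{assumption}

For $2\le p<\infty$, the set $\cP_p=\{\omega\ge0:\|\omega\|_{p/(p-2)}\le1\}$ gives $E(F)=(\sum_i\dist^p(a_i,F))^{2/p}$ by H\"older's inequality.
The probability simplex $\cP_\infty$ gives $E(F)=\max_i\dist^2(a_i,F)$.
For a partition of the data into groups, the convex hull of the indicator vectors of the groups gives the worst-group error, which includes $\cP_\infty$ as the case of singleton groups.

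\begin{definition}
An \emph{efficient $(\alpha,m)$-reduction} is a randomized algorithm that receives the data and $k$, runs in time polynomial in the input length, and outputs a rational basis of a subspace $W$ with $\dim W\le m$ such that $E_k(W)\le\alpha E^*$ with probability at least $2/3$.
\end{definition}

A reduction need not find the good subspace inside $W$.
Hence, the hardness of SA does not by itself limit the attainable ratio.
Indeed, for $p=\infty$, SA has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ \citep{brieden2002}, whereas we will obtain a reduction with a constant ratio.

\subsection{Determinantal Bound of Error}

If the data have rank at most $2k$, a basis chosen among them is an exact reduction.
Thus, for the upper bounds, we suppose that the rank exceeds $2k$, which implies $E^*>0$.
Fix an optimal subspace $F^*$.
We may assume that it is spanned by the vectors $P_{F^*}a_i$, and we write $r=\dim F^*\le k$.
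The objects below depend on $F^*$ and appear only in the analysis.

\begin{lemma}
\label{lem:coordinates}
Suppose that $E(W_0)\le\kappa E^*$, and let $\zeta>0$.
Then, there exist $U\in\RR^{d\times r}$ and $x_1,\dots,x_n\in\RR^r$ such that $Ux_i=P_{F^*}a_i$ for all $i$,
\begin{align*}
\max_{\omega\in\cP}\sum_i\omega_i\|x_i\|^2\le\zeta E^*,
\qquad\text{and}\qquad
\det(I+U^\top Q_{W_0}U)\le\left(1+\frac{2(\kappa+1)}{\zeta}\right)^k.
\end{align*}
\end{lemma}

With this $U$, we define
\begin{align*}
\Psi(W)\coloneqq\det(I+U^\top Q_WU)\ge1,
\qquad
z_i^2(W)\coloneqq a_i^\top Q_WU(I+U^\top Q_WU)^{-1}U^\top Q_Wa_i .
\end{align*}
The quantity $\log\Psi$ will play the role of the information gain.
The next lemma shows that $z_i^2$ measures both the excess error at $a_i$ and the progress made by selecting $a_i$.

\begin{lemma}
\label{lem:pointwise}
Fix a subspace $W$, and abbreviate $\sigma_i=\sigma_i(W)$ and $z_i=z_i(W)$. Then, $z_i^2\le\sigma_i^2$ and
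\begin{align}
\sigma_i^2\le\dist^2(a_i,P_WF^*)\le\dist^2(a_i,F^*)+\min\left\{\sigma_i^2,\ \|x_i\|^2+z_i^2\right\}.
\label{eq:pointwise}
\end{align}
Furthermore, if $\sigma_i>0$,
\begin{align}
\Psi(W+\RR a_i)=\Psi(W)\left(1-z_i^2/\sigma_i^2\right).
\label{eq:update}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:problem}.

\section{Proposed Method and Analysis}
\label{sec:proposed}

Algorithm~\ref{alg:main} consists of a deterministic initialization followed by random sampling.

\begin{algorithm}[t]
\caption{Worst-case sampling for SA}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $a_1,\dots,a_n$, target dimension $k$, ambiguity set $\cP$, budget $T$
\State Let $W_0$ be the span of the $2k$ points given by Lemma~\ref{lem:init}
\For{$t=1,\dots,T$}
\State If $E(W_{t-1})=0$, set $W_t\gets W_{t-1}$
\State Otherwise, draw $i_t$ according to Eq.~\eqref{eq:rule} and set $W_t\gets W_{t-1}+\RR a_{i_t}$
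\EndFor
\State \Return the selected points, which span $W_T$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm}

First, we approximately solve the standard convex relaxation
\begin{align}
\min_{X}\ \max_{\omega\in\cP}\sum_i\omega_i\,a_i^\top Xa_i
\quad\text{subject to}\quad 0\preceq X\preceq I,\quad \tr X\ge d-k,
\label{eq:relax}
\end{align}
and obtain a feasible $X$ and positive rationals $b_i\ge a_i^\top Xa_i$ with $\max_{\omega\in\cP}\sum_i\omega_ib_i\le2E^*$.
For $S\subset[n]$, let $\vol(S)=\det(\langle a_i,a_j\rangle)_{i,j\in S}/\prod_{i\in S}b_i$.
Starting from any $2k$ linearly independent points, we exchange one selected point for another point as long as this more than doubles $\vol(S)$.

\begin{lemma}
\label{lem:init}
Under Assumption~\ref{assump:P}, this initialization takes polynomial time, and the span $W_0$ of its $2k$ points satisfies $E(W_0)\le16E^*$.
\end{lemma}

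Second, at each iteration, we compute the worst-case weights for the current variances and draw a point in proportion to its share of the error:
\begin{align}
\omega_t\in\argmax_{\omega\in\cP}\sum_i\omega_i\sigma_i^2(W_{t-1}),
\qquad
\Pr(i_t=i)=\frac{\omega_{t,i}\,\sigma_i^2(W_{t-1})}{E(W_{t-1})}.
\label{eq:rule}
\end{align}
For $\cP_p$ with finite $p$, this probability is proportional to $\sigma_i^p(W_{t-1})$.

\paragraph{Computational Complexity:}
Each iteration takes one maximization over $\cP$ and $\cO(nd)$ arithmetic operations.
When the weights are irrational, computing them to polynomially many bits changes the law of the output by an exponentially small amount.

\subsection{Analysis}

The first guarantee holds for every ambiguity set, however many groups or distributions it represents.

\begin{theorem}
\label{thm:general}
Suppose that Assumption~\ref{assump:P} holds, and let $\eps,\delta\in(0,1)$. If
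\begin{align*}
T\ge\frac{4}{\eps}\left(k\log\frac{69}{\eps}+\log\frac1\delta\right),
\end{align*}
then $E(W_T)\le(1+\eps)E^*$ and $E_k(W_T)\le(2+\eps)E^*$ with probability at least $1-\delta$.
\end{theorem}

For finite $p$, further iterations remove the factor $2$.

\begin{theorem}
\label{thm:lp}
Let $\cP=\cP_p$ with $2\le p<\infty$, and let $\eps,\delta\in(0,1)$. If
\begin{align*}
T\ge\max\left\{p+2,\ 6\eps^{-p/2}\right\}\left(k\log\frac{35p}{\eps}+\log\frac1\delta\right),
\end{align*}
then $E_k(W_T)\le(1+\eps)E^*$ with probability at least $1-\delta$.
\end{theorem}

Appendix~\ref{app:upper} contains the proofs of Lemma~\ref{lem:init} and of both theorems.

\subsection{Lower Bounds}
\label{sec:lower}

Neither the factor $2$ nor the growth of the exponent with $p$ is an artifact of the algorithm.
All constant parameters in the following statements are rational.

\begin{theorem}
\label{thm:hard_inf}
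Let $\eps\in(0,1)$ and $C\ge1$. If $\cP_\infty$ admits an efficient $(2-\eps,\,Ck^C)$-reduction, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{theorem}
\label{thm:hard_p}
There is an absolute constant $b_0>0$, and for each $4\le p<\infty$ there is $c_p>0$, such that the following holds.
Fix $\eps_0\in(0,c_p]$ and $b\in[0,b_0]$, and put $\eps=\eps_0k^{-b}$.
If $\cP_p$ admits an efficient $(1+\eps,\,c_pk\eps^{1-p/2})$-reduction, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The proofs, given in Appendix~\ref{app:lower}, share one construction.
We take a list of candidate prefixes for the satisfying assignment of a formula, and give each candidate its own points and its own private coordinates.
Every good subspace is far from some points of the correct candidate.
Consequently, a nearly optimal subspace has to tilt toward that candidate's private coordinates.
A space of small dimension can accommodate such tilts for only a few candidates.
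Hence, a reduction shortens the list without losing the correct prefix, and repeating this finds the assignment.

\begin{corollary}
\label{cor:summary}
Assume that $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}
\item For the worst-point and worst-group errors, the infimum of the ratios attained by efficient reductions of dimension polynomial in $k$ equals $2$.
\item For $4\le p<\infty$, the infimum of the exponents $c$ for which efficient $(1+\eps,\cO_p(k\eps^{-c}))$-reductions exist for all $\eps\in(0,1)$ lies in $[p/2-1,\ p/2]$.
\item There is no constant $C$ such that, for every finite $p\ge2$, one algorithm with $\eps$ as an input is an efficient $(1+\eps,\cO_p((k/\eps)^C))$-reduction.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 combines Theorems~\ref{thm:general} and~\ref{thm:hard_inf}.
Item 2 combines Theorem~\ref{thm:lp} with Theorem~\ref{thm:hard_p} for $b=0$ and small $\eps_0$.
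For item 3, take $b=b_0$ and $p$ so large that $1+b_0(p/2-1)>C(1+b_0)$; the proof of Theorem~\ref{thm:hard_p} uses only large $k$.
\end{proof}

\section{Related Work}
\label{sec:related}

For $p=2$, adaptive sampling by squared residuals goes back to \citet{drvw2006}, and its one-point-at-a-time form is analyzed by \citet{chen2025}.
In this case, $\cO(k/\eps)$ points can be selected efficiently \citep{gs2012}.
Sampling by $p$-th powers of distances is due to \citet{dv2007}.
Thus, for $\cP_p$, the novelty lies in the analysis and not in the sampling rule.
Sampling from a subgradient of a norm has also been used for clustering \citep{abbasi2023}.
Our potential argument follows \citet{takeno2025}, and it is related to the angle-reduction argument of \citet{sv2012}.

\citet{wy2024} proved the existence of spanning coresets of size $\tilde\cO(k/\eps)$ for $1<p<2$, together with an $\Omega(k/\eps)$ lower bound.
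For $p>2$, their size grows as $k^{p/2}$.
Strong coresets preserve the error of every subspace and therefore yield reductions \citep{sw2018,lin2026}.
However, they need about $k^{p/2}$ points \citep[see][]{lin2026}, so they cannot give Theorem~\ref{thm:lp}.
Up to logarithms, our bound is at most that of \citet{lin2026} for all $k$ if $p\le4$, and for $k\ge\eps^{-(p-4)/(p-2)}$ otherwise.

For $p=\infty$, \citet{nu2026} recently showed that the span of a maximum-volume set of $m$ points is within a factor $(m+1)/(m+1-k)$ of the optimal distance.
This is an existence result about the whole span, without the rank constraint in $E_k$.
Lemma~\ref{lem:init} applies their determinant argument to a local maximum, after rescaling the points by a relaxation of the kind used by \citet{vvyz2007} and \citet{samadi2018}.
For the worst-group error, the polynomial-time bicriteria algorithm of \citet{song2024} has a ratio that grows with $k$ and with the number of groups, whereas Theorem~\ref{thm:general} gives $1+\eps$ for the whole span.

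The earlier hardness results \citep{brieden2002,vvyz2007,guruswami2016,song2024} concern the computation of the $k$-dimensional subspace itself.
We are not aware of an earlier computational lower bound for finding a much larger space that contains it.
Among our ingredients, Lemma~\ref{lem:gap} is a gap form of the known hardness for $p=\infty$, Lemma~\ref{lem:embed} is an asymmetric embedding in the sense of \citet{indyk2003}, and Lemma~\ref{lem:prune} is a pruning argument of a type familiar from membership comparability \citep{sivakumar1999}.

\section{Conclusion}

We studied how far the dimension of robust SA can be reduced in polynomial time.
Sampling from the worst-case distribution attains ratio $2+\eps$ for general ambiguity sets and ratio $1+\eps$ for finite $p$, both with a number of points linear in $k$.
The constant $2$ and the leading term $p/2$ of the exponent cannot be improved unless $\mathrm{NP}=\mathrm{RP}$.

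\paragraph{Limitation and Future Work:}
First, for finite $p$, the exponent of $1/\eps$ is determined only within an additive $1$, and we give no new lower bound for $2<p<4$.
Second, Theorem~\ref{thm:hard_p} requires $1/\eps$ to be at most of the order of a fixed power of $k$. Some such restriction is necessary because of the bound of \citet{lin2026}, and the full trade-off remains open.
Third, our lower bounds are computational, so they do not bear on the purely existential form of the conjecture of \citet{wy2024}.

\clearpage
\appendix

\section{Proofs for Section~\ref{sec:problem}}
\label{app:problem}

\subsection{Proof of Lemma~\ref{lem:coordinates}}

We use the argument of \citet{kw1960}. The case $r=0$ is trivial, so let $r\ge1$.
Let the columns of $V$ be an orthonormal basis of $F^*$, and put $u_i=V^\top a_i$.
Choose $\bar\omega\in\cP$ that maximizes $\det\sum_i\omega_iu_iu_i^\top$, and let $\Gamma=\sum_i\bar\omega_iu_iu_i^\top$.
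Since the $u_i$ span $\RR^r$ and $\cP$ contains a positive vector, $\Gamma$ is invertible.
The derivative of the log-determinant from $\bar\omega$ toward any $\omega\in\cP$ is nonpositive, that is, $\sum_i\omega_iu_i^\top\Gamma^{-1}u_i\le r$.
Hence, the first two claims hold for
\begin{align*}
x_i=\sqrt{\zeta E^*/r}\;\Gamma^{-1/2}u_i,\qquad U=\sqrt{r/(\zeta E^*)}\;V\Gamma^{1/2}.
\end{align*}
Furthermore, $\|Q_{W_0}P_{F^*}a_i\|\le\sigma_i(W_0)+\dist(a_i,F^*)$, which gives
\begin{align*}
\tr(U^\top Q_{W_0}U)=\frac{r}{\zeta E^*}\sum_i\bar\omega_i\|Q_{W_0}P_{F^*}a_i\|^2\le\frac{2(\kappa+1)r}{\zeta}.
\end{align*}
The last claim follows from the AM--GM inequality for the eigenvalues of $I+U^\top Q_{W_0}U$ and from $r\le k$.

\subsection{Proof of Lemma~\ref{lem:pointwise}}

Write $Q=Q_W$. Solving the ridge regression problem explicitly, we have
\begin{align}
\min_{x\in\RR^r}\ \|Qa_i-QUx\|^2+\|x\|^2=\sigma_i^2-z_i^2 .
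\label{eq:ridge}
\end{align}
In particular, $z_i^2\le\sigma_i^2$.
The first inequality in Eq.~\eqref{eq:pointwise} holds because $P_WF^*\subset W$.
For the second, put $u=P_{F^*}a_i=Ux_i$. Then,
\begin{align*}
\dist^2(a_i,P_WF^*)\le\|a_i-P_Wu\|^2
=\sigma_i^2+\|P_W(a_i-u)\|^2
=\dist^2(a_i,F^*)+\sigma_i^2-\|Q(a_i-u)\|^2 .
\end{align*}
The subtracted term is nonnegative, and it is at least $\sigma_i^2-z_i^2-\|x_i\|^2$ by Eq.~\eqref{eq:ridge}.
Finally, adding $a_i$ to $W$ replaces $Q$ with $Q-Qa_ia_i^\top Q/\sigma_i^2$, so Eq.~\eqref{eq:update} is the matrix determinant lemma.

\section{Proofs for Section~\ref{sec:proposed}: Upper Bounds}
\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:init}}

The matrix $Q_{F^*}$ is feasible in Eq.~\eqref{eq:relax}, so the optimal value is at most $E^*$.
By Assumption~\ref{assump:P}, $nE^*$ is at least the $(k+1)$-th largest eigenvalue of $\sum_ia_ia_i^\top$.
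This eigenvalue is nonzero, and hence at least $2^{-\mathrm{poly}}$ in the input length.
Therefore, the ellipsoid method finds a feasible rational $X$ of value at most $3E^*/2$ in polynomial time.
Adding a sufficiently small number $2^{-\mathrm{poly}}$ to each $a_i^\top Xa_i$ gives the $b_i$.
All nonzero volumes are rationals of polynomial bit length, so only polynomially many exchanges occur.

Let $S$ be the final set, and fix $i$ with $\sigma_i=\sigma_i(W_0)>0$.
Put $S'=S\cup\{i\}$, and let $G$ be the Gram matrix of the vectors $a_j/\sqrt{b_j}$, $j\in S'$.
By Cramer's rule and the stopping condition,
\begin{align*}
\tr G^{-1}=\sum_{j\in S'}\frac{\vol(S'\setminus\{j\})}{\vol(S')}\le2(2k+1)\frac{\vol(S)}{\vol(S')}=2(2k+1)\frac{b_i}{\sigma_i^2}.
\end{align*}
The matrix $\Gamma=\sum_{j\in S'}a_ja_j^\top/b_j$ has the same nonzero eigenvalues as $G$.
Since $0\preceq I-X\preceq I$ and $\tr(I-X)\le k$, the quantity $\tr((I-X)\Gamma)$ is at most the sum of the $k$ largest of them.
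Thus, the other $k+1$ eigenvalues sum to at most $\tr(X\Gamma)\le2k+1$, and the AM--HM inequality yields $\tr G^{-1}\ge(k+1)^2/(2k+1)$.
Combining the two bounds, we obtain $\sigma_i^2\le8b_i$, and hence $E(W_0)\le16E^*$.

\subsection{Proof of Theorem~\ref{thm:general}}

Apply Lemma~\ref{lem:coordinates} with $\kappa=16$ and, for now, any $\zeta>0$.
When $E(W_{t-1})>0$, define
\begin{align*}
g_t\coloneqq\frac{\sum_i\omega_{t,i}\,z_i^2(W_{t-1})}{E(W_{t-1})}.
\end{align*}
By Eqs.~\eqref{eq:update} and~\eqref{eq:rule}, the conditional expectation of $\Psi(W_t)$ given the past is $(1-g_t)\Psi(W_{t-1})$.
Let $B_0\supset B_1\supset\cdots$ be events such that $B_t$ is determined by $W_t$.
Suppose that $E(W_{t-1})>0$ and $g_t\ge g$ on $B_{t-1}$, for a constant $g\in(0,1)$. Then,
\begin{align}
\Pr(B_T)&\le\EE[\Psi(W_T)1_{B_T}] &&(\because\Psi\ge1)\notag\\
&\le(1-g)\,\EE[\Psi(W_{T-1})1_{B_{T-1}}] &&(\because B_T\subset B_{T-1})\notag\\
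&\le e^{-gT}(1+34/\zeta)^k. &&(\because\text{induction and Lemma~\ref{lem:coordinates}})
\label{eq:tail}
\end{align}
Summing Eq.~\eqref{eq:pointwise} with the weights $\omega_t$ gives $E(W_{t-1})\le(1+\zeta)E^*+g_tE(W_{t-1})$, that is,
\begin{align}
g_t\ge1-\frac{(1+\zeta)E^*}{E(W_{t-1})}.
\label{eq:progress}
\end{align}

Now set $\zeta=\eps/2$ and $B_t=\{E(W_t)>(1+\eps)E^*\}$. These events decrease because $W_t$ increases.
On $B_{t-1}$, Eq.~\eqref{eq:progress} gives $g_t\ge\eps/4$, so $\Pr(B_T)\le\delta$ by Eq.~\eqref{eq:tail}.
Finally, Eq.~\eqref{eq:pointwise} implies $E_k(W_T)\le E(P_{W_T}F^*)\le E^*+E(W_T)$.

\subsection{Proof of Theorem~\ref{thm:lp}}

Set $\zeta=\eps/p$ and $B_t=\{E_k(W_t)>(1+\eps)E^*\}$. These events also decrease.
Suppose that $B_{t-1}$ occurs, and evaluate $\sigma$ and $z$ at $W=W_{t-1}$.
Since $E_k(W)\le E^*+E(W)$, we have $E(W)>0$.
If $E(W)>(1+2/p)E^*$, Eq.~\eqref{eq:progress} gives $g_t\ge1/(p+2)$.

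Otherwise, $\|\sigma\|_p^2\le(1+2/p)E^*$.
Eq.~\eqref{eq:pointwise} gives $E_k(W)\le(1+\zeta)E^*+\|z\|_p^2$, so $\|z\|_p^2\ge\eps(1-1/p)E^*$.
Using $0\le z_i\le\sigma_i$, we obtain
\begin{align*}
g_t=\frac{\sum_i\sigma_i^{p-2}z_i^2}{\sum_i\sigma_i^p}
\ge\frac{\|z\|_p^p}{\|\sigma\|_p^p}
\ge\eps^{p/2}\,\frac{(1-1/p)^{p/2}}{(1+2/p)^{p/2}}
\ge\frac{\eps^{p/2}}{2e}.
\end{align*}
Hence, Eq.~\eqref{eq:tail} applies with $1/g=\max\{p+2,6\eps^{-p/2}\}$, and $\Pr(B_T)\le\delta$.

\section{Proofs for Section~\ref{sec:proposed}: Lower Bounds}
\label{app:lower}

\subsection{Auxiliary Lemmas}

Throughout, $\phi$ is a Boolean formula of size $N$, and $N$ is sufficiently large in terms of all constants.
A \emph{pruning instance} consists of $\phi$ and a list $Y\subset\{0,1\}^j$ with $|Y|\le M$.
It is \emph{valid} if $\phi$ has exactly one satisfying assignment and the first $j$ bits $y^*$ of that assignment belong to $Y$.

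\begin{lemma}
\label{lem:prune}
Let $M=M(N)\ge2$ be polynomially bounded and efficiently computable.
Suppose that a randomized polynomial-time procedure always flags at most $M/4$ elements of $Y$, and flags $y^*$ with probability at least $3/5$ on valid instances.
Then, $\mathrm{NP}=\mathrm{RP}$.
\end{lemma}
\begin{proof}
Run the procedure $\cO(\log N)$ times, and keep the elements flagged in at least half of the runs.
At most $M/2$ elements are kept.
On a valid instance, Hoeffding's inequality shows that $y^*$ is kept with probability at least $1-1/(2N)$.
Start with the list containing the empty string, and repeatedly extend all elements by one bit in both ways and prune.
After at most $N$ rounds, the list contains the unique satisfying assignment with probability at least $1/2$.
We test every element and apply Lemma~\ref{lem:vv}.
\end{proof}

\begin{lemma}
\label{lem:gap}
For every constant $K$, a Boolean circuit can be mapped in polynomial time to a rational matrix $B$ as follows.
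If the circuit is satisfiable, $\|Bv\|_\infty\le1$ for some unit vector $v$.
Otherwise, $\|Bv\|_\infty\ge K\|v\|$ for all $v$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:labelcover} with a rational $\gamma\le1/(12K^2)$, and choose an integer $\Lambda$ with $|V_1|/\Lambda^2\le\gamma$.
A vector $v$ has one block $v_u\in\RR^\Sigma$ for each vertex $u$.
Write $(\pi_ev_u)(\tau)=\sum_{\tau':\pi_e(\tau')=\tau}v_u(\tau')$.
Since $|\Sigma|$ is constant, there is a matrix $B'$ of polynomial size with
\begin{align*}
\|B'v\|_\infty=\max\Bigl\{\max_{u\in V_1}\Lambda\|v_u\|_1,\ \max_{w\in V_2}\|v_w\|_1,\ \max_{e=(u,w)}\gamma^{-1}\|v_w-\Lambda\pi_ev_u\|_\infty\Bigr\}.
\end{align*}
In the satisfiable case, the indicator vectors of a perfect labeling, divided by $\Lambda$ on $V_1$, give $\|B'v\|_\infty=1$ and $\|v\|^2\ge|V_2|$.

In the unsatisfiable case, let $\|B'v\|_\infty\le1$.
Label $w\in V_2$ by a maximizer of $|v_w(\cdot)|$, and label $u\in V_1$ randomly so that each $\tau$ has probability at least $\Lambda|v_u(\tau)|$.
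An edge $(u,w)$ is satisfied with probability at least $\|v_w\|_\infty-\gamma\ge\|v_w\|^2-\gamma$.
By regularity, $\sum_{w\in V_2}\|v_w\|^2\le2\gamma|V_2|$, and thus $\|v\|^2\le3\gamma|V_2|$.
Therefore, $B=\lfloor\sqrt{|V_2|}\rfloor B'$ has both properties.
\end{proof}

\begin{lemma}
\label{lem:embed}
Fix a rational $\delta\in(0,1)$.
In time polynomial in $D$ and $M$, one can draw a finite set $\cN=-\cN\subset\mathbb{Q}^D$ such that, for any $M$ fixed vectors, the following holds with probability at least $0.99$.
The quantity $\max_{u\in\cN}\langle u,v\rangle$ is at least $(1-\delta)\|v\|$ for all $v\in\RR^D$, and at most $(1+\delta)\|v\|$ for each of the fixed vectors.
\end{lemma}
\begin{proof}
Draw $J=\lceil100D^3/\delta^2\rceil$ independent matrices $G_l$ as in Lemma~\ref{lem:jl}, where $s$ is the least perfect square exceeding $12\delta^{-2}\log(200JM)$.
With probability at least $0.995$, we have $\|G_lv\|\le(1+\delta)\|v\|$ for all $l$ and all the fixed vectors.
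The matrix $J^{-1}\sum_lG_l^\top G_l$ has unit diagonal.
By Hoeffding's inequality, its other entries are at most $\delta/(2D)$ in absolute value with probability at least $0.995$.
In that case, $\max_l\|G_lv\|^2\ge(1-\delta/2)\|v\|^2$ for all $v$.

Let $\cN$ consist of the vectors $G_l^\top x$ with $l\in[J]$, $x\in\frac{\delta}{2\sqrt s}\mathbb{Z}^s$, and $\|x\|\le1$.
Rounding toward zero moves any unit vector by at most $\delta/2$ to such an $x$, which proves the two bounds.
A volume comparison shows that there are $\cO(1/\delta)^s$ such $x$, which is polynomial in $D$ and $M$, and they can be enumerated coordinate by coordinate.
\end{proof}

\paragraph{Common Notation:}
Both constructions live in an orthogonal sum $X\oplus Z\oplus H$ of coordinate spaces, with $\dim(X\oplus Z)=k+1$.
Given the output $W$ of a reduction, let $P'$ be the orthogonal projector of $H$ onto the image of $W$ under the coordinate projection to $H$, and let $Q'=I-P'$.
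Then, $\tr P'\le\dim W$. We use two facts:
\begin{enumerate}
\item[(F1)] Every subspace of dimension at most $k$ is orthogonal to some unit vector $\nu=(v,z,0)$.
\item[(F2)] Every vector $(0,0,Q'e)$ with $e\in H$ is orthogonal to $W$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:hard_inf}}

We build a procedure for Lemma~\ref{lem:prune}.
Put $\delta=\eps/20$.
Choose a power of two $q\ge2/\delta$ and a constant $K$ with $2q/K^2\le\delta$, and let $h=N^2$.

\paragraph{Construction:}
Draw independent uniform linear maps $g_1,\dots,g_h:\FF_2^j\to\FF_2^{\log_2q}$, and identify their codomain with $[q]$.
For $(r,s)\in[h]\times[q]$, apply Lemma~\ref{lem:gap} to the circuit that accepts an assignment if it satisfies $\phi$ and $g_r$ maps its first $j$ bits to $s$.
Let $B_{r,s}$ be the resulting matrix, acting on a space $X_{r,s}$.
Set $X=\bigoplus_{r,s}X_{r,s}$, $Z=\RR^{[h]\times[q]}$ with basis $(f_{r,s})$, and $H=\RR^Y$ with basis $(e_y)$.

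Then, $k=\dim X+hq-1\le N^a$ for a constant $a$ that does not depend on $M$.
We may therefore set $M=\lceil8CN^{aC}/\eps\rceil$.
For $y\in Y$, let $\Pi_y$ be the projector onto $\bigoplus_rX_{r,g_r(y)}$, and let $c_y=h^{-1/2}\sum_rf_{r,g_r(y)}$.
Draw $\cN\subset X$ independently by Lemma~\ref{lem:embed}, and choose an integer $R$ with $2hq/R^2\le\delta$.
The data points are
\begin{enumerate}
\item[(i)] $(\sqrt h\,u,0,0)$ for each row $u$ of each $B_{r,s}$, placed in $X_{r,s}$;
\item[(ii)] $(0,Rf_{r,s},0)$ for each $(r,s)$;
\item[(iii)] $(\Pi_yu,Rc_y,e_y)$ for each $y\in Y$ and $u\in\cN$.
\end{enumerate}
This instance is rational and has polynomial size.
We run the reduction and flag $y$ if $\|P'e_y\|^2\ge\eps/2$.
At most $2\tr P'/\eps\le M/4$ elements are flagged.

\paragraph{Upper Bound of the Optimum:}
Suppose that the pruning instance is valid.
The circuit for $(r,s)$ is then satisfiable exactly when $s=g_r(y^*)$.
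Let $v_r\in X_{r,g_r(y^*)}$ be a unit vector given by Lemma~\ref{lem:gap}, and put $v^*=h^{-1/2}\sum_rv_r$.

For $y\ne y^*$, each equality $g_r(y)=g_r(y^*)$ holds independently with probability $1/q\le\delta/2$.
By Hoeffding's inequality and the union bound, with probability $1-o(1)$,
\begin{align*}
\|\Pi_yv^*\|^2=\langle c_y,c_{y^*}\rangle\le\delta\qquad\text{for all }y\in Y\setminus\{y^*\}.
\end{align*}
Assume that this holds, that Lemma~\ref{lem:embed} succeeds for the vectors $\Pi_yv^*$, and that the reduction succeeds.
These events occur together with probability at least $3/5$.

Consider the $k$-dimensional subspace
\begin{align*}
\left\{\left(x,\ z,\ R^{-1}\langle c_{y^*},z\rangle e_{y^*}\right):x\in X,\ x\perp v^*,\ z\in Z\right\}.
\end{align*}
The squared distance from $(x,z,w)$ to it is at most $\langle x,v^*\rangle^2+\|w-R^{-1}\langle c_{y^*},z\rangle e_{y^*}\|^2$.
This is at most $1$ for types (i) and (ii).
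For type (iii), it is at most $(1+\delta)^2$ if $y=y^*$, and at most $(1+\delta)^2\delta+1+\delta^2$ otherwise.
Hence, $E^*\le1+3\delta$, and $W$ contains a subspace $F$ of dimension at most $k$ with
\begin{align}
E(F)\le(2-\eps)(1+3\delta)\le2-\eps+6\delta\le2.
\label{eq:inf_good}
\end{align}

\paragraph{The Correct Prefix Is Flagged:}
Take $\nu=(v,z,0)\perp F$ from (F1). Every data point $a$ satisfies $\langle a,\nu\rangle^2\le2$.
Type (ii) gives $\|z\|^2\le2hq/R^2\le\delta$.
For $s\ne g_r(y^*)$, type (i) and Lemma~\ref{lem:gap} show that the block of $v$ in $X_{r,s}$ has squared norm at most $2/(hK^2)$.
These blocks contribute at most $\delta$ in total, so $\|\Pi_{y^*}v\|^2\ge1-2\delta$.

By Lemma~\ref{lem:embed}, some $u\in\cN$ has $\langle\Pi_{y^*}u,v\rangle^2\ge(1-\delta)^2(1-2\delta)\ge1-4\delta$.
Both $(\pm\Pi_{y^*}u,Rc_{y^*},e_{y^*})$ are data points, so one of them, $a$, satisfies $\langle a,\nu\rangle^2\ge1-4\delta$.
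By (F2), the vector $(0,0,Q'e_{y^*})$ is orthogonal to $F$, and it is also orthogonal to $\nu$. Therefore,
\begin{align*}
E(F)\ge\dist^2(a,F)\ge\langle a,\nu\rangle^2+\|Q'e_{y^*}\|^2\ge2-4\delta-\|P'e_{y^*}\|^2 .
\end{align*}
Together with Eq.~\eqref{eq:inf_good}, this gives $\|P'e_{y^*}\|^2\ge\eps-10\delta=\eps/2$.
Thus, $y^*$ is flagged, and Lemma~\ref{lem:prune} completes the proof.

\subsection{Proof of Theorem~\ref{thm:hard_p}}

We again build a procedure for Lemma~\ref{lem:prune}.
Positive rational constants $\gamma,\beta,\theta,A,c_p$, depending only on $p$, will be fixed in this order, with $A\ge1$ and $c_p\le1/(2A)$.
The letters $C_0,C_1,C_2$ denote constants that depend only on $p$, $\gamma$, and $\beta$.
Let $k=N^a$ for an absolute integer $a$ specified below, let $b_0=1/a$, and put
\begin{align*}
\eta^2=A\eps,\qquad M=\lfloor\eta^{2-p}\rfloor,\qquad R=2^N .
\end{align*}
Then, $\eps_0/N\le\eps\le\eta^2\le1/2$ and $M\eta^{p-2}\le1$, and $M\ge2$ is polynomially bounded.
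We call a quantity \emph{negligible} if it is at most $2^{-N}\mathrm{poly}(N)$. Such a quantity is $o(\eps)$.

\paragraph{Encoding of the Formula:}
Draw $g_1,\dots,g_{N^4}\in\FF_2^j$ independently and uniformly, and let $\mathrm{Enc}(y)=((-1)^{\langle g_l,y\rangle})_{l\le N^4}$.
By Hoeffding's inequality, with probability $1-o(1)$, the normalized inner products between the encodings of distinct elements of $Y$ are at most $\mu=N^{-3/2}$ in absolute value.
We assume this event.

Apply Lemma~\ref{lem:pcpp} to the circuit that receives an assignment and a word $\xi\in\{\pm1\}^{N^4}$, and accepts if the assignment satisfies $\phi$ and $\xi$ encodes its first $j$ bits.
Let $\psi$ be the resulting formula, with $J$ clauses of three literals each, where $+1$ represents true.
Give real values to the variables of $\psi$, to two slack variables $s_1,s_2$ per clause, and to one global variable $s_0$, subject to the equation
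\begin{align}
l_1+l_2+l_3+s_1+s_2-s_0=0
\label{eq:clause}
\end{align}
for each clause. Here $l_1,l_2,l_3$ are the values of its literals, and negation changes the sign.
Write down the six numbers of each clause $N^4$ times, followed by $6J$ copies of $\xi$.
The vectors obtained in this way form a subspace $V$ of $X=\RR^D$, where $D=12JN^4$.
The size of the circuit is bounded by a fixed polynomial in $N$, so we can choose an absolute $a$ with $D\le k/2$.

Let $c_y\in X$ be the unit vector that vanishes on the first half of the coordinates and is a positive multiple of $6J$ copies of $\mathrm{Enc}(y)$ on the second half.
On a valid instance, the following hold for a sufficiently small $\gamma\le1$:
\begin{enumerate}
\item[(a)] $V$ contains a vector $v^*$ with all entries in $\{\pm D^{-1/2}\}$.
\item[(b)] Every unit vector $v\in V$ with $D^{p/2-1}\|v\|_p^p\le1+\gamma$ satisfies $|\langle v,c_{y^*}\rangle|\ge0.55$.
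\item[(c)] Every $v\in X$ with $\|v\|\le1$ satisfies $\sum_{y\in Y}|\langle v,c_y\rangle|^{p-2}\le3$.
\end{enumerate}

For (a), take a satisfying assignment of $\psi$ and $s_0=1$.
Each clause has $l_1+l_2+l_3\in\{-1,1,3\}$, so Eq.~\eqref{eq:clause} has a solution $s_1,s_2\in\{\pm1\}$.

For (b), let $x=\sqrt D\,v$, and change its sign if necessary so that $s_0\ge0$.
H\"older's inequality and $D^{-1}\sum_ix_i^2=1$ give
\begin{align*}
\frac1D\sum_i|x_i|\ge\Bigl(\frac1D\sum_i|x_i|^p\Bigr)^{-1/(p-2)}\ge1-\frac{\gamma}{p-2}\ge1-\frac\gamma2 .
\end{align*}
Round every variable to its sign, with $0$ rounded to $1$, and let $\bar x\in\{\pm1\}^D$ be the vector written down from the rounded values.
Then, $\|x-\bar x\|^2=\sum_i(|x_i|-1)^2\le\gamma D$.
For a clause violated after rounding, the left-hand side of Eq.~\eqref{eq:clause} becomes at most $-2$.
By the Cauchy--Schwarz inequality, that clause contributes at least $2N^4/3$ to $\|x-\bar x\|^2$.
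Thus, at most an $18\gamma$ fraction of the clauses is violated.
If $18\gamma<\gamma_0$, the rounded $\xi$ differs from $\mathrm{Enc}(y^*)$ in at most $(N+N^4)/20\le N^4/10$ positions.
Hence, $\langle v,c_{y^*}\rangle\ge0.8/\sqrt2-\sqrt\gamma\ge0.55$ if also $\gamma\le10^{-4}$.

For (c), the Gram matrix of at most $\lceil1/\mu\rceil$ of the $c_y$ has norm at most $2$.
Thus, the $\lceil1/\mu\rceil$ largest values of $\langle v,c_y\rangle^2$ sum to at most $2$, and they contribute at most $2$ because $p-2\ge2$.
Every remaining value is at most $2\mu\le\eta^2$, and these contribute at most $M\eta^{p-2}\le1$.

\paragraph{Construction:}
Let $h=k+1-D\ge k/2$, $Z=\RR^h$ with basis $(f_r)$, and $H=\RR^{Y\times[h]}$ with basis $(e_{y,r})$.
Let $u_1,\dots,u_D$ be the standard basis of $X$.
A point of weight $\lambda$ stands for that point multiplied by $\lambda^{1/p}$.
The data points are
\begin{enumerate}
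\item[(i)] $(\sqrt D\,u_i,0,0)$ with weight $1/D$, for $i\in[D]$;
\item[(ii)] $(RQ_Vu_i,0,0)$ with weight $1$, for $i\in[D]$;
\item[(iii)] $a_{y,r}^\pm=(\pm c_y,Rf_r,\eta e_{y,r})$ with weight $\beta/(2h)$, for $y\in Y$ and $r\in[h]$.
\end{enumerate}
Write $\cC(F)=E(F)^{p/2}$ for the weighted sum of $p$-th powers of distances, and $\cC^*$ for its minimum over $\dim F\le k$.
We round the data to polynomially many bits before running the reduction.
This changes $\cC(F)^{1/p}$ by a negligible amount uniformly in $F$, so we analyze the exact data.

We flag $y$ if $\|P'e_{y,r}\|>\theta$ for more than $h/2$ indices $r$.
The number of flagged elements is at most
\begin{align*}
\frac{2\tr P'}{\theta^2h}\le\frac{4c_p\eps^{1-p/2}}{\theta^2}.
\end{align*}
Since $M\ge(A\eps)^{1-p/2}/2$, this is at most $M/4$ for sufficiently small $c_p$.
It remains to show that $y^*$ is flagged whenever the reduction succeeds.

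\paragraph{Upper Bound of the Optimum:}
For $v\in X$, let $\alpha_y=|\langle v,c_y\rangle|$ and
\begin{align*}
\cB(v)=D^{p/2-1}\|v\|_p^p+R^p\|Q_Vv\|_p^p+\beta\sum_y\alpha_y^p .
\end{align*}
We will use the convexity bound
\begin{align}
(s+t)^{p/2}-s^{p/2}\le\tfrac p2(s+t)^{p/2-1}t\qquad(s,t\ge0).
\label{eq:convex}
\end{align}
For a unit vector $v$, the subspace $\{x\in X:x\perp v\}\oplus Z$ has dimension $k$.
By Eq.~\eqref{eq:convex}, (c), and $M\eta^{p-2}\le1$,
\begin{align}
\cC^*\le\cB(v)+\beta\sum_y\left[(\alpha_y^2+\eta^2)^{p/2}-\alpha_y^p\right]\le\cB(v)+p2^{p/2}\beta\eta^2 .
\label{eq:hyperplane}
\end{align}
Choose $\beta$ with $(3+p2^{p/2})\beta\le\gamma/4$.
Since $\cB(v^*)\le1+3\beta$, we obtain $\cC^*\le1+\gamma/4$.
Hence, for small $c_p$, the output $W$ contains a subspace $F$ of dimension at most $k$ with
\begin{align}
\cC(F)\le\cC^*+C_0\eps\le1+\gamma/2 .
\label{eq:p_good}
\end{align}

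\paragraph{Structure of a Nearly Optimal Subspace:}
Take $\nu=(v,z,0)\perp F$ from (F1). From now on, $\alpha_y$ refers to this $v$.
Put $d_{y,r}^\pm=\dist(a_{y,r}^\pm,F)$, which is at least $|{\pm}\langle v,c_y\rangle+Rz_r|$.
Then, $\max_\pm d_{y,r}^\pm\ge\alpha_y$, and
\begin{align*}
\rho_{y,r}^2\coloneqq\tfrac12\left[(d_{y,r}^+)^2+(d_{y,r}^-)^2\right]-\alpha_y^2\ge R^2z_r^2 .
\end{align*}
By convexity, the average of $(d_{y,r}^\pm)^p$ over the two signs is at least $(\alpha_y^2+\rho_{y,r}^2)^{p/2}\ge\alpha_y^p+\rho_{y,r}^p$.
Bounding the distances of types (i) and (ii) from below by inner products with $\nu$, we obtain
\begin{align}
\cC(F)\ge\cB(v)+\frac\beta h\sum_{y,r}\rho_{y,r}^p .
\label{eq:p_lower}
\end{align}
By Eqs.~\eqref{eq:p_good} and~\eqref{eq:p_lower}, both $\|z\|$ and $\|Q_Vv\|$ are negligible.
Thus, $v$ is negligibly close to a unit vector of $V$, and that vector satisfies the hypothesis of (b). Consequently,
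\begin{align}
\max\{d_{y^*,r}^+,\ d_{y^*,r}^-\}\ge\alpha_{y^*}\ge1/2\qquad\text{for all }r\in[h].
\label{eq:far}
\end{align}

Furthermore, $\cB$ is homogeneous and $\cB(v)\le2$, so $\cB(v/\|v\|)-\cB(v)$ is negligible.
Combining Eq.~\eqref{eq:hyperplane} for $v/\|v\|$ with Eqs.~\eqref{eq:p_good} and~\eqref{eq:p_lower} and with $\eps\le\eta^2$, we obtain $h^{-1}\sum_{y,r}\rho_{y,r}^p\le C_1\eta^2$.
H\"older's inequality then gives
\begin{align*}
\frac1h\sum_{y,r}\rho_{y,r}^{p-2}\le M^{2/p}(C_1\eta^2)^{(p-2)/p}\le C_1^{(p-2)/p}.
\end{align*}
Since $(d_{y,r}^\pm)^2\le2(\alpha_y^2+\rho_{y,r}^2)$, this bound, (c), and $M\eta^{p-2}\le1$ imply
\begin{align}
\frac{\beta}{2h}\sum_{y,r,\pm}\left((d_{y,r}^\pm)^2+\eta^2\right)^{p/2-1}\le C_2 .
\label{eq:curvature}
\end{align}

\paragraph{The Correct Prefix Is Flagged:}
Choose $\theta\le1/2$ with $\frac{3p}{2}C_2\theta\le2^{-p-1}\beta$.
Suppose that $y^*$ is not flagged, so that $S=\{r:\|P'e_{y^*,r}\|\le\theta\}$ has at least $h/2$ elements.
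We improve $F$ by tilting it with the linear map
\begin{align*}
\Theta(x,z',w)=\Bigl(0,\ 0,\ \frac{\theta\eta}{R}\sum_{r\in S}z'_r\,Q'e_{y^*,r}\Bigr).
\end{align*}
Its norm is at most $1/R$, and its range is orthogonal to $F$ by (F2).
The subspace $F^+=(I+\Theta)F$ has dimension at most $k$.
Approximating a point $a$ by $(I+\Theta)P_Fa$ gives
\begin{align}
\dist(a,F^+)\le\|Q_Fa-\Theta a\|+R^{-1}\dist(a,F),
\label{eq:tilt}
\end{align}
where
\begin{align*}
\|Q_Fa-\Theta a\|^2=\dist^2(a,F)+\Delta(a),\qquad\Delta(a)\coloneqq\|\Theta a\|^2-2\langle a,\Theta a\rangle .
\end{align*}
We have $\Delta(a)=0$ unless $a=a_{y,r}^\pm$ with $r\in S$. In that case, $\Theta a=(0,0,\theta\eta Q'e_{y^*,r})$, and
\begin{align*}
\Delta(a_{y^*,r}^\pm)&=-(2\theta-\theta^2)\eta^2\|Q'e_{y^*,r}\|^2\le-\theta\eta^2,
&&(\because\|Q'e_{y^*,r}\|^2\ge1-\theta^2)\\
\Delta(a_{y,r}^\pm)&\le3\theta^2\eta^2\le\eta^2\quad\text{for }y\ne y^*.
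&&(\because|\langle e_{y,r},Q'e_{y^*,r}\rangle|=|\langle e_{y,r},P'e_{y^*,r}\rangle|\le\theta)
\end{align*}

For $0\le t\le s$, we have $(s-t)^{p/2}\le s^{p/2}-s^{p/2-1}t$.
By Eq.~\eqref{eq:far}, the first line therefore lowers the weighted sum of $p$-th powers by at least
\begin{align*}
\frac h2\cdot\frac{\beta}{2h}\cdot2^{2-p}\,\theta\eta^2=2^{-p}\beta\theta\eta^2 .
\end{align*}
By Eqs.~\eqref{eq:convex} and~\eqref{eq:curvature}, the second line raises it by at most $\frac{3p}{2}C_2\theta^2\eta^2\le2^{-p-1}\beta\theta\eta^2$.
The last term of Eq.~\eqref{eq:tilt} has a negligible effect by Minkowski's inequality. Hence,
\begin{align*}
\cC^*\le\cC(F^+)\le\cC(F)-2^{-p-2}\beta\theta\eta^2\le\cC^*+\left(C_0-2^{-p-2}\beta\theta A\right)\eps .
\end{align*}
Choosing $A>2^{p+2}C_0/(\beta\theta)$ yields a contradiction.
Thus, $y^*$ is flagged with probability at least $2/3-o(1)\ge3/5$, and Lemma~\ref{lem:prune} gives $\mathrm{NP}=\mathrm{RP}$.

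\end{document}
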